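\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\JS}{\operatorname{JS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}{Lemma}

\title{Sharp Localization and Stretch for Random Cut Trees on Affine Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A random cut tree is never told which subspace holds its data, yet that subspace decides how quickly its cells shrink. For data of affine dimension $r$, with coordinates chosen in proportion to the $p$th power of their widths, Guha (2026) showed that $O_p(r^{1+\max\{1,p/2\}}\log(1+r))$ levels halve the diameter of every cell. The same quantity bounds the expected stretch per distance scale.

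We determine the correct rates. Under length allocation, $p=1$, the worst-case halving depth is $\Theta(r^{3/2})$. For every fixed $1<p<\infty$ it is $\Theta_p(r^{3/2}\log r)$. A pair at distance $\delta$ in a sample of diameter $\Delta$ has expected stretch $O(r^{3/2}\log(2\Delta/\delta))$, and this order is attained for every finite $p\geq1$. The constants in the upper bounds do not depend on $p$. The proof uses a potential that adds the information of Gaussian channels, at many resolutions, to an optimal experimental design.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A tree describes a neighborhood only after it has made enough cuts. The number of cuts determines how long a query travels before its cell is local. It also determines how much the boxes of the tree overstate the distances between observations. When many coordinates record a few degrees of freedom, both costs should depend on the degrees of freedom alone.

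The random cut trees of \citet{guha2016} choose a coordinate in proportion to its width and cut it at a uniform threshold. \citet[Section~2.3]{guha2026a} studies the family in which the choice is proportional to the $p$th power of the width. For $1\leq p<\infty$, and a sample of affine dimension $r$ and $\ell_p$ diameter $\Delta$, that paper proves that
\begin{equation}
 O_p\bigl(r^{\max\{1,p/2\}}\,[\,r\log(1+r)+\log(1/\eta)\,]\bigr)
 \label{eq:old}
\end{equation}
levels halve every data diameter with probability $1-\eta$. It deduces expected stretch $O_p(r^{1+\max\{1,p/2\}}\log(1+r)\log(2\Delta/\delta))$ at distance $\delta$. Subsequent work on forecasting and on latent kernels uses the resulting $r^2\log r$ rate at $p=1$ \citep{guha2026b,guha2026c}. We know of no better bound in terms of $r$.

The proof of \eqref{eq:old} adapts the analysis of random projection trees by \citet{dasgupta2008}. It multiplies the entropy of a net by the longest possible wait to separate one distant pair. At $p=1$ that wait is of order $r$, as it is on a cross-polytope. A cross-polytope, however, soon loses its few extreme points to the cuts. A ball has the shorter wait $\sqrt r$ and keeps its shape. In agreement with this, the zero cell of an isotropic Poisson hyperplane tessellation has of order $r^{3/2}$ facets on average \citep{kabluchko2021}. To show that nothing is much slower than a ball, we must credit a cut for removing a small number of distant points. We must do so in all branches at once, and for directions that depend on earlier cuts.

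We start from the log-determinant of an optimal design \citep{kiefer1960}. A design detects distant points, but after a cut it can move its mass to other points at almost no cost. We therefore add the information that the design transmits through Gaussian noise of many magnitudes, which makes such a move expensive. A second factor, the Wills functional \citep{hadwiger1975,mourtada2023}, pays for the creation of two children. Intrinsic volumes and volumes smoothed at several scales have served as potentials in contextual search \citep{paesleme2018,liu2021}. There the algorithm selects each threshold, whereas ours are uniform.

\paragraph{Main Results}
The following summary is informal; each item points to the precise statement.
\begin{description}
\item{The progress of one cut (Section~\ref{sec:potential}).}
A uniform cut in any direction that is not already thin lowers one potential, in both children, by $\Omega(r^{-1/2})$ in expectation (Proposition~\ref{prop:progress}).

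\item{Localization and stretch (Section~\ref{sec:upper}).}
For every $1\leq p\leq\infty$, all bounding boxes have diameter at most $\eps\Delta$ after $O(r^{3/2}\log(r/\eps)+\sqrt r\log(1/\eta))$ levels. The expected stretch is $O(r^{3/2}\log(2\Delta/\delta))$ (Theorem~\ref{thm:all}). For data diameters at $p=1$, the factor $\log(r/\eps)$ improves to $\log(1/\eps)$ (Theorem~\ref{thm:one}).

\item{Matching lower bounds (Section~\ref{sec:lower}).}
For each finite $p$ and constant failure probability, these depths are optimal in both $r$ and $\eps$. The stretch is optimal when $\Delta/\delta\geq r^2$ (Theorem~\ref{thm:lower}). Length allocation is thus the only finite exponent $p\geq1$ that always halves diameters in $O(r^{3/2})$ levels.
\end{description}

\paragraph{Conventions and Organization}
Section~\ref{sec:model} fixes the model. Sections~\ref{sec:potential} and~\ref{sec:upper} prove the upper bounds, and Section~\ref{sec:lower} can be read independently of them. Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ may depend on $p$. Their values can change between occurrences.

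\section{Cut Laws and Affine Coordinates}
\label{sec:model}
This section recalls the trees and rewrites their cuts inside the affine hull of the sample. It then reduces a statement about all cells to an inequality for one cut.

For a nonempty finite $A\subset\R^d$, let $w_j$ be the width of its bounding box in coordinate $j$. Write $R_p(A)=\|w\|_p$ for the diameter of the box and $\Delta_p(A)\leq R_p(A)$ for the $\ell_p$ diameter of $A$. Throughout, $S$ is a finite sample of affine dimension $r\geq1$, and $\Delta=\Delta_p(S)$.

\begin{definition}[The $p$-cut tree \citep{guha2026a}]
The root cell is $S$. A cell $A$ with at least two points selects coordinate $j$ with probability $\pi_j=w_j^p/R_p(A)^p$ and is split at a uniform point of that side of its box. The children continue independently. For $p=\infty$ we select a widest coordinate. The tree distance $d_{T,p}(a,b)$ is the value of $R_p$ on the smallest cell containing $a$ and $b$.
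\end{definition}

For every $z\in\R^d$, H\"older's inequality gives
\begin{equation}
 \sum_{j:w_j>0}\pi_j\frac{|z_j|}{w_j}\leq\frac{\|z\|_p}{R_p(A)}.
 \label{eq:holder}
\end{equation}
For $a,b\in A$ and $z=a-b$, the left side is the probability $q_A(a,b)$ that the cut of $A$ separates the pair. Let $\tau_{ab}$ count the cells containing both of the distinct points $a,b$. Summing over the possible separating cells, as in \citet{guha2016} and \citet{guha2026a}, gives
\begin{equation}
 \E d_{T,p}(a,b)=\E\sum_{\text{cells }A\ni a,b}R_p(A)\,q_A(a,b)
 \leq\|a-b\|_p\,\E\tau_{ab}.
 \label{eq:identity}
\end{equation}

\paragraph{Charts.}
A chart is an affine bijection from $\R^r$ to the affine hull of $S$. It lets us regard $S$ as a subset of $\R^r$, on which the $j$th original coordinate is $\ip{u_j}{x}$ plus a constant. We write $\|x\|_p=\|(\ip{u_j}{x})_j\|_p$ for the original norm and $|x|$ for the Euclidean norm of the chart. Charts are used only in the analysis.

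For $v\neq0$, let $I_A(v)$ be the open interval between the extreme values of $\ip vx$ on $A$, and let $w_A(v)$ be its length. Thus $w_j=w_A(u_j)$. A threshold $s$ produces the children $A_s^-=\{x\in A:\ip vx\leq s\}$ and $A_s^+=A\setminus A_s^-$.

\begin{lemma}[From one cut to all cells]
\label{lem:count}
Call some subsets of $S$ large, so that supersets of large sets are large and no singleton is large. Let $W\geq0$ be a function on nonempty subsets. Suppose that every large $A$, with random children $A^\pm$, satisfies
\[
 W(A)\geq1,\qquad \E[W(A^-)+W(A^+)]\leq(1-\kappa)W(A).
\]
Then a large cell exists at depth $k$ with probability at most $W(S)e^{-\kappa k}$.
\end{lemma}
\begin{proof}
Sum $W$ over the large cells at depth $k$. Their parents are large, so the expectation of the sum is at most $(1-\kappa)^kW(S)$. Apply Markov's inequality.
\end{proof}

\section{Designs, Information, and Volumes}
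\label{sec:potential}
We now fix a chart and construct two functions of a cell. The first, $\Phi$, decreases in both children of a useful cut. The second, $V$, is nearly additive over the children. Neither refers to the rule that selects the direction.

\subsection{A Design at Many Resolutions}
Put $h_0=2^{32}$, $\mathcal H=\{h_0,2h_0,4h_0,\ldots\}$, and $\alpha=16h_0^2$. The value of $h_0$ is chosen so that
\begin{equation}
 \sum_{h\in\mathcal H}h^{-1/4}\leq\frac1{16},\qquad
 24\,e^{-h^{1/4}/2}\leq h^{-9/4}\quad(h\in\mathcal H).
 \label{eq:scales}
\end{equation}

\begin{definition}[The design potential]
Let $X$ have a finitely supported law $\nu$ on $\R^r$, with mean $\bar x_\nu$ and covariance $\Sigma_\nu$. Let $G$ be an independent standard Gaussian vector. For a matrix $Q\succeq0$ put
\[
 F(\nu,Q)=\tr(Q\Sigma_\nu)+\sum_{h\in\mathcal H}h^{3/2}\,
 \mathsf I\bigl(X;\,Q^{1/2}X+h^{7/8}G\bigr),
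\]
where $\mathsf I$ is mutual information. For a nonempty finite set $A$ define
\[
 \Psi(A,Q)=\max_{\nu\text{ on }A}F(\nu,Q),\qquad
 \Phi(A)=\min_{Q\succ0}\bigl[\Psi(A,Q)+\alpha(\tr Q-\log\det Q-r)\bigr].
\]
\end{definition}

The next lemma shows that the information terms change the size of $F$ by at most a factor of two, while making it much more concave in $\nu$.

\begin{lemma}[Size and concavity]
\label{lem:info}
\leavevmode
\begin{enumerate}
\item[(i)] The function $F$ is finite and continuous in $(\nu,Q)$ for $\nu$ on $A$. For $P,Q\succeq0$,
\[
 \tr(P\Sigma_\nu)\leq F(\nu,Q+P)-F(\nu,Q)\leq2\tr(P\Sigma_\nu).
\]
In particular $\tr(Q\Sigma_\nu)\leq F(\nu,Q)\leq2\tr(Q\Sigma_\nu)$.
\item[(ii)] For $Q\succ0$ the maximizer $\nu$ in $\Psi(A,Q)$ is unique. Let $\nu'$ be another law on $A$, and let $\mathsf P_h,\mathsf P'_h$ be the laws of $Q^{1/2}X+h^{7/8}G$ under $\nu,\nu'$. For every $h\in\mathcal H$ and Borel set $E$,
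\begin{equation}
 F(\nu,Q)-F(\nu',Q)\geq\tfrac12|Q^{1/2}(\bar x_\nu-\bar x_{\nu'})|^2
 +\tfrac12h^{3/2}\bigl(\mathsf P_h(E)-3\mathsf P'_h(E)\bigr)_+.
 \label{eq:stability}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $\lambda>0$ and let $Z_Q=Q^{1/2}X+\lambda G$ and $Z'_P=P^{1/2}X+\lambda G'$, with independent noises. The pair $(Z_Q,Z'_P)$ has the sufficient statistic $Q^{1/2}Z_Q+P^{1/2}Z'_P$, and $Z_{Q+P}$ has the sufficient statistic $(Q+P)^{1/2}Z_{Q+P}$. Given $X$, both have law $\mathcal N((Q+P)X,\lambda^2(Q+P))$. Hence $\mathsf I(X;Z_{Q+P})=\mathsf I(X;Z_Q,Z'_P)$, and conditional independence gives
\[
 0\leq \mathsf I(X;Z_{Q+P})-\mathsf I(X;Z_Q)\leq \mathsf I(X;Z'_P)
 \leq\frac{\tr(P\Sigma_\nu)}{2\lambda^2}.
\]
The last expression is the mean relative entropy of $\mathcal N(P^{1/2}X,\lambda^2I)$ from $\mathcal N(P^{1/2}\bar x_\nu,\lambda^2I)$, which bounds the information. Take $\lambda=h^{7/8}$, multiply by $h^{3/2}$, and sum using \eqref{eq:scales}. The same estimate makes the series defining $F$ locally uniformly convergent, and each term is continuous.

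(ii) Let $\nu$ be any maximizer. Evaluating the covariance and the information at the midpoint of $\nu$ and $\nu'$ gives
\[
 F\bigl(\tfrac{\nu+\nu'}2,Q\bigr)=\frac{F(\nu,Q)+F(\nu',Q)}2
 +\tfrac14|Q^{1/2}(\bar x_\nu-\bar x_{\nu'})|^2
 +\sum_hh^{3/2}\JS(\mathsf P_h,\mathsf P'_h).
\]
Here $\JS$ is the mean relative entropy of two laws from their midpoint. The left side is at most $F(\nu,Q)$. For densities $f,f'$, the inequality $(1+z)\log(1+z)+(1-z)\log(1-z)\geq z^2$ gives the first bound below \citep[see][]{topsoe2000}:
\[
 \JS\geq\frac14\int\frac{(f-f')^2}{f+f'}\geq\frac14\int_E(f-3f').
\]
The second holds because $(f-f')^2-(f-3f')(f+f')=4f'^2$. This proves \eqref{eq:stability}. If $\nu'$ also maximizes, then $\mathsf P_h=\mathsf P'_h$. Gaussian convolution is injective and $Q$ is invertible, so $\nu'=\nu$.
\end{proof}

The function $\tr Q-\log\det Q-r$ is nonnegative and has compact sublevel sets among positive definite matrices. Thus the minimum defining $\Phi$ is attained, $\Phi\geq0$, and $\Phi$ is monotone under inclusion.

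\subsection{The Progress of One Cut}
Fix a minimizer $Q$ for $\Phi(A)$, and let $X$ have the corresponding maximizing law $\nu$. For $v\neq0$ put
\[
 \sigma_A(v)=(v^\top Q^{-1}v)^{1/2},\qquad
 \mu_A(v)=\E|\ip v{X-\bar x_\nu}|.
\]
We measure a cut by the child whose potential falls less:
\[
 L_v(s)=\Phi(A)-\max\{\Phi(A_s^-),\Phi(A_s^+)\}\geq0,\qquad
 \Gamma_A(v)=\int_{I_A(v)}\bigl(1-e^{-L_v(s)}\bigr)\,ds.
\]

\begin{proposition}[Width and progress]
\label{prop:progress}
For every nonempty finite $A$ and every $v\neq0$,
\begin{equation}
 w_A(v)\leq\sqrt{12\alpha r}\,\sigma_A(v),\qquad
 \Phi(A)\leq2\alpha r+\alpha\log\det Q^{-1}.
 \label{eq:width}
\end{equation}
If $\sigma_A(v)\geq2|v|$, then $\mu_A(v)>0$ and
\begin{equation}
 \Gamma_A(v)\geq\frac{\sigma_A(v)}{64}
 \max\Bigl\{1,\frac{\sigma_A(v)}{\mu_A(v)}\Bigr\}^{1/4}.
 \label{eq:progress}
\end{equation}
\end{proposition}
\begin{proof}
Write $\sigma=\sigma_A(v)$. By Lemma~\ref{lem:info}(i), every law $\nu'$ satisfies
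\[
 F(\nu',Q/2)\leq F(\nu',Q)-\tfrac12\tr(Q\Sigma_{\nu'})\leq\tfrac34F(\nu',Q).
\]
Comparing the minimizer $Q$ with $Q/2$ therefore gives $\frac14\Psi(A,Q)+\frac\alpha2\tr Q\leq\alpha r\log2$. In particular $\Psi(A,Q)+\alpha\tr Q\leq3\alpha r$, which proves the bound on $\Phi$. The uniform law on two points $x,x'\in A$ shows that $|Q^{1/2}(x-x')|^2\leq4\Psi(A,Q)\leq12\alpha r$. Cauchy--Schwarz proves the bound on the width.

Next compare $Q$ with $Q_t=Q+tvv^\top$ for $t>0$, and let $\nu_t$ maximize $F(\cdot,Q_t)$. Lemma~\ref{lem:info}(i) gives $\Psi(A,Q_t)-\Psi(A,Q)\leq2t\,v^\top\Sigma_{\nu_t}v$. Minimality of $Q$ then gives
\[
 0\leq2t\,v^\top\Sigma_{\nu_t}v+\alpha t|v|^2-\alpha\log(1+t\sigma^2).
\]
As $t\downarrow0$, compactness, continuity, and uniqueness imply $\nu_t\to\nu$. Hence $2v^\top\Sigma_\nu v\geq\alpha(\sigma^2-|v|^2)$. When $\sigma\geq2|v|$, the centered variable $\xi=\ip v{X-\bar x_\nu}/\sigma$ consequently has
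\begin{equation}
 \E\xi^2\geq3\alpha/8=6h_0^2.
 \label{eq:variance}
\end{equation}

We locate a resolution that carries part of this variance. Let $h_1$ be the least element of $\mathcal H$ with $h_1\geq1/\E|\xi|=\sigma/\mu_A(v)$. Then $\E[\xi^2;|\xi|<2h_1]\leq4h_0^2$. This is immediate if $h_1=h_0$, and otherwise the expectation is at most $2h_1\E|\xi|\leq4$. If $\Prob(|\xi|\geq2h)<h^{-9/4}$ for all $h\geq h_1$ in $\mathcal H$, then
\[
 \E\xi^2\leq4h_0^2+\sum_{h\geq h_1}(4h)^2h^{-9/4}\leq4h_0^2+1,
\]
contrary to \eqref{eq:variance}. Replacing $v$ by $-v$ leaves $\Gamma_A(v)$ unchanged. We may thus assume that some $h\geq h_1$ in $\mathcal H$ satisfies
\[
 \Prob(\xi\geq2h)\geq\tfrac12h^{-9/4}.
\]

Consider the thresholds $s=\ip v{\bar x_\nu}+\sigma t$ with $h/2\leq t\leq h$. They lie in $I_A(v)$, since $\xi$ is centered and reaches $2h$. A law $\nu'$ on $A_s^+$ has $|Q^{1/2}(\bar x_{\nu'}-\bar x_\nu)|\geq h/2$, so the right side of \eqref{eq:stability} is at least $h^2/8$. For a law $\nu'$ on $A_s^-$, use the unit vector $\omega=Q^{-1/2}v/\sigma$ and the half-space
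\[
 E=\{y:\ip\omega y\geq\ip v{\bar x_\nu}/\sigma+2h\}.
\]
The noise is symmetric, so $\mathsf P_h(E)\geq\frac14h^{-9/4}$. Under $\nu'$, reaching $E$ requires $h^{7/8}\ip\omega G\geq h$. Thus $\mathsf P'_h(E)\leq e^{-h^{1/4}/2}\leq h^{-9/4}/24$, and the right side of \eqref{eq:stability} is at least $h^{-3/4}/16$.

The matrix $Q$ is feasible in the definitions of $\Phi(A_s^\pm)$. It follows that $L_v(s)\geq h^{-3/4}/16$ on an interval of length $\sigma h/2$. Since $1-e^{-z}\geq z/2$ on $[0,1]$, we obtain $\Gamma_A(v)\geq\sigma h^{1/4}/64$. This proves \eqref{eq:progress}.
\end{proof}

\subsection{The Volume of Surviving Pairs}
A cut replaces one cell by two, even when neither potential falls. We pay for this with the Wills functional in its Gaussian integral form \citep{hadwiger1975,mourtada2023}. Applying it to pairs also records the separation of distant points.

\begin{definition}[Pair volume]
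Fix a family $\mathcal P\subseteq S\times S$. For $A\subseteq S$ put
\[
 f_A(y,y')=\max_{(x,x')\in\mathcal P\cap A^2}e^{-(|y-x|^2+|y'-x'|^2)/2},\qquad
 V(A)=(2\pi)^{-r}\int_{\R^{2r}}f_A,
\]
with an empty maximum equal to zero. Thus $V(A)\geq1$ if $A$ contains a pair of $\mathcal P$, and $V(A)=0$ otherwise.
\end{definition}

\begin{lemma}[Near additivity]
\label{lem:volume}
Suppose $V(A)>0$, and let $(Y,Y')$ have density proportional to $f_A$. For $v\neq0$ put $\rho_v(s)=[V(A_s^-)+V(A_s^+)]/V(A)$. Then
\[
 \int_{I_A(v)}(\rho_v-1)_+\,ds\leq6|v|,\qquad
 \int_{I_A(v)}(\rho_v-1)\,ds\leq6|v|-\E|\ip v{Y-Y'}|.
\]
The mean squared Euclidean distance from $(Y,Y')$ to $\mathcal P\cap A^2$ is at most $2r$.
\end{lemma}
\begin{proof}
By scaling take $|v|=1$. Let $\varphi,\varphi'$ be the densities of $\ip vY$ and $\ip v{Y'}$. If $\ip vx\leq s=\ip vy$ and $t\geq0$, then $|y+tv-x|^2\geq|y-x|^2+t^2$. Therefore
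\[
 f_{A_s^-}(y+tv,y')\leq e^{-t^2/2}f_A(y,y').
\]
The region $\ip vy>s$ thus contributes at most $\sqrt{\pi/2}\,\varphi(s)V(A)$ to $V(A_s^-)$. Likewise, the region $\ip v{y'}>s$ contributes at most $\sqrt{\pi/2}\,\varphi'(s)V(A)$. Where both projections are at most $s$, use $f_{A_s^-}\leq f_A$. Adding the reflected estimate for $A_s^+$ gives, for every real $s$,
\[
 \rho_v(s)\leq1-\Prob\bigl(s\text{ lies between }\ip vY\text{ and }\ip v{Y'}\bigr)
 +\sqrt{2\pi}\,\bigl(\varphi(s)+\varphi'(s)\bigr).
\]
Outside the closed range of $\ip vx$ on $A$ we have $\rho_v=1$. Integrating over $\R$ proves both inequalities, since $2\sqrt{2\pi}<6$.

For the last claim, partition $\R^{2r}$ into the Voronoi cells of $\mathcal P\cap A^2$, and use polar coordinates about each site. The cells are convex. Along each ray, the distance therefore has density proportional to $t^{2r-1}e^{-t^2/2}$ on an initial segment of $(0,\infty)$. Its second moment is at most the untruncated value $2r$.
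\end{proof}

\section{Localization and Global Stretch}
\label{sec:upper}
The product $e^\Phi V$ meets the hypothesis of Lemma~\ref{lem:count} under every cut law in the family. We prove this first and deduce the stretch bound. We then use the last factor in \eqref{eq:progress} to remove a logarithm under length allocation. Put $\beta=1/(64\sqrt{12\alpha})$.

\subsection{A Common Rate for All Exponents}

\begin{theorem}[Localization and stretch for every $p$]
\label{thm:all}
There is an absolute constant $C$ with the following property. Let $1\leq p\leq\infty$, $0<\eps\leq1/2$, and $0<\eta<1$. With probability at least $1-\eta$, every cell $A$ of depth at least
\[
 C\sqrt r\,\bigl[r\log(r/\eps)+\log(1/\eta)\bigr]
\]
has $\Delta_p(A)\leq R_p(A)\leq\eps\Delta$. Moreover, every $a,b\in S$ with $\delta=\|a-b\|_p>0$ satisfy
\begin{equation}
 d_{T,p}(a,b)\geq\delta,\qquad
 \frac{\E d_{T,p}(a,b)}\delta\leq Cr^{3/2}\log\frac{2\Delta}\delta.
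 \label{eq:stretch}
\end{equation}
\end{theorem}
\begin{proof}
Put $D=14r^{3/2}/(\beta\eps)$. Choose $r$ vectors of $S-S$ that span a parallelepiped of largest volume, and take a chart in which they are $De_1,\ldots,De_r$. By Cramer's rule, every vector of $S-S$ has coordinates in $[-D,D]$. Hence $S$ lies in a cube of side $D$.

Let $\ell_j=\sum_i|\ip{u_j}{e_i}|$. The triangle inequality gives $\|(\ell_j)_j\|_p\leq r\Delta/D$. Since $|u_j|\leq\ell_j$ and $w_S(u_j)\leq D\ell_j$,
\begin{equation}
 \bigl\|(|u_j|)_j\bigr\|_p\leq r\Delta/D,\qquad R_p(S)\leq r\Delta.
 \label{eq:chart}
\end{equation}
Take $\mathcal P=S\times S$ and $W=e^\Phi V\geq1$. Testing $Q=(1+rD^2)^{-1}I$ gives $\Phi(S)\leq2+\alpha r\log(1+rD^2)$. Replacing $S$ by its cube gives $V(S)\leq(1+D)^{2r}$. Thus $\log W(S)\leq Cr\log(r/\eps)$.

For a cut of $A$ in direction $v$,
\[
 \frac{W(A_s^-)+W(A_s^+)}{W(A)}\leq\rho_ve^{-L_v}
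 \leq1+(\rho_v-1)_+-(1-e^{-L_v}).
\]
Proposition~\ref{prop:progress} gives $\Gamma_A(v)\geq(\sigma_A(v)-2|v|)/64$ for every $v$, because the right side is negative when \eqref{eq:progress} does not apply. Average over a uniform $s\in I_A(v)$ and use Lemma~\ref{lem:volume} and \eqref{eq:width}:
\begin{equation}
 \E_s\frac{W(A_s^-)+W(A_s^+)}{W(A)}\leq1-\frac\beta{\sqrt r}+\frac{7|v|}{w_A(v)}.
 \label{eq:onestep}
\end{equation}
Call $A$ large if $R_p(A)>\eps\Delta$. For such a set, \eqref{eq:holder} and \eqref{eq:chart} bound the mean of the last term over the chosen coordinate by $7r/(D\eps)=\beta/(2\sqrt r)$. Lemma~\ref{lem:count} applies with $\kappa=\beta/(2\sqrt r)$ and proves localization.

For stretch take $\eps=\delta/(2\Delta)$. Every cell containing $a$ and $b$ has $R_p\geq\delta$. This proves domination and shows that each such cell is large. Summing the tail bound $\Prob(\tau_{ab}>k)\leq\min\{1,W(S)e^{-\kappa k}\}$ gives $\E\tau_{ab}\leq Cr^{3/2}\log(2r\Delta/\delta)$. If $\Delta/\delta\geq\sqrt r$, then \eqref{eq:identity} proves \eqref{eq:stretch}. Otherwise \eqref{eq:chart} gives $d_{T,p}(a,b)\leq r\Delta\leq r^{3/2}\delta$ on every tree.
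\end{proof}

\paragraph{Averaged energies.}
Let $\delta_*$ be the least positive distance in $S$, and put $a_*=Cr^{3/2}\log(2\Delta/\delta_*)$. At any bandwidth $t>0$, Jensen's inequality and \eqref{eq:stretch} give
\[
 e^{-a_*\delta/t}\leq\E e^{-d_{T,p}(a,b)/t}\leq e^{-\delta/t}.
\]
The noiseless comparison of Hamiltonians in \citet{guha2026a} is a sum of these inequalities over pairs. Its change of scale therefore improves from $r^2\log(1+r)$ to $r^{3/2}$, times the logarithm of the aspect ratio.

\subsection{Length Allocation}
Two features of $p=1$ allow a sharper bound. A pair is separated at a rate proportional to its distance, whatever the shape of its cell. In addition, the deviations $\mu_A(u_j)$ sum to at most $\Delta$. When $\Phi$ is large, the ratios $\sigma_A/\mu_A$ must then be large, and \eqref{eq:progress} gives faster progress. We can afford to discount the large values of $\Phi$.

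\begin{theorem}[Localization under length allocation]
\label{thm:one}
Let $p=1$, $0<\eps\leq1/2$, and $0<\eta<1$. With probability at least $1-\eta$, every cell $A$ of depth at least
\[
 C\sqrt r\,\bigl[r\log(1/\eps)+\log(1/\eta)\bigr]
\]
has $\Delta_1(A)\leq\eps\Delta$.
\end{theorem}
\begin{proof}
Discard the coordinates that are constant on $S$. By \citet{lewis1978} there is a chart in which
\[
 u_j=c_j\theta_j,\qquad c_j>0,\quad|\theta_j|=1,\qquad\sum_jc_j\theta_j\theta_j^\top=I.
\]
Then $\sum_j|u_j|=r$ and $\|x\|_1\leq\sqrt r\,|x|$. For such a decomposition of the identity, the geometric Brascamp--Lieb inequality \citep{ball1989} states that $\int\prod_jf_j(\ip{\theta_j}y)^{c_j}dy\leq\prod_j(\int f_j)^{c_j}$ for nonnegative integrable $f_j$. In particular, for $M>0$,
\begin{equation}
 \int_{\R^r}e^{-\|y\|_1/M}\,dy\leq(2M)^r.
 \label{eq:bl}
\end{equation}
Translate and rescale the sample so that $0\in S$ and $\eps\Delta=18r$; this does not affect the tree law. Put $M=\Delta/r=18/\eps$. Let $\mathcal P$ consist of the pairs at distance greater than $\eps\Delta$, and call $A$ large if $V(A)>0$. Define
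\[
 g(\phi)=\int_0^\phi\min\bigl\{1,Me^{-t/(2\alpha r)}\bigr\}^{1/4}dt,\qquad
 W=e^{g(\Phi)}V.
\]
The function $g$ is increasing and concave, and $0\leq g\leq2\alpha r(\log M+4)$. For $x\in S$,
\[
 \frac{|y-x|^2}2\geq\frac{\sqrt r\,|y-x|}M-\frac r{2M^2}
 \geq\frac{\|y\|_1}M-\frac{3r}2.
\]
With \eqref{eq:bl} this gives $V(S)\leq e^{3r}(2M)^{2r}$. Hence $\log W(S)\leq Cr\log(1/\eps)$.

Fix a large $A$. Put $\gamma=g'(\Phi(A))\in(0,1]$, $N=\sum_j\sigma_A(u_j)$, and $\Gamma=\sum_j\Gamma_A(u_j)$. Concavity gives $g(\Phi(A_s^\pm))\leq g(\Phi(A))-\gamma L_v(s)$ and $1-e^{-\gamma L_v}\geq\gamma(1-e^{-L_v})$. The quantity $\rho_ve^{-\gamma L_v}$ is bounded both by $\rho_v$ and by $(\rho_v-1)_++e^{-\gamma L_v}$. Averaging these two bounds yields
\[
 \frac{W(A_s^-)+W(A_s^+)}{W(A)}-1
 \leq\tfrac12(\rho_v-1)+\tfrac12(\rho_v-1)_+-\tfrac\gamma2(1-e^{-L_v}).
\]
Let $(x,x')$ be the pair of $\mathcal P\cap A^2$ nearest to $(Y,Y')$. Lemma~\ref{lem:volume} gives $\E(|Y-x|+|Y'-x'|)\leq2\sqrt r$, so $\E\|Y-Y'\|_1\geq18r-2r=16r$. The cut has density $1/R_1(A)$ on each coordinate interval. Integrating and summing over all $j$, Lemma~\ref{lem:volume} now gives
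\begin{equation}
 R_1(A)\left(\frac{\E[W(A^-)+W(A^+)]}{W(A)}-1\right)
 \leq6r-8r-\frac{\gamma\Gamma}2.
 \label{eq:drift}
\end{equation}
We claim that the right side is at most $-N/512$. This is clear if $N\leq4r$, so suppose $N>4r$.

Let $J=\{j:\sigma_A(u_j)\geq2|u_j|\}$. Then $\sum_{j\in J}\sigma_A(u_j)\geq N-2r\geq N/2$. Also $\sum_j\mu_A(u_j)=\E\|X-\bar x_\nu\|_1\leq\Delta$. H\"older's inequality gives
\[
 \sum_{j\in J}\sigma_A(u_j)^{5/4}\mu_A(u_j)^{-1/4}\geq(N/2)^{5/4}\Delta^{-1/4}.
\]
Using each branch of the maximum in \eqref{eq:progress}, we get
\begin{equation}
 \Gamma\geq\frac N{128}\max\Bigl\{1,\frac N{2\Delta}\Bigr\}^{1/4}.
 \label{eq:boost}
\end{equation}
Two applications of Jensen's inequality give
\[
 \log\det Q^{-1}=\sum_jc_j\,\theta_j^\top(\log Q^{-1})\theta_j
 \leq2\sum_jc_j\log\sigma_A(\theta_j)\leq2r\log(N/r).
\]
By \eqref{eq:width}, $e^{-\Phi(A)/(2\alpha r)}\geq r/(eN)$, and so $\gamma\geq\min\{1,\Delta/(eN)\}^{1/4}$. Together with \eqref{eq:boost} this gives $\gamma\Gamma\geq(2e)^{-1/4}N/128\geq N/256$, proving the claim.

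Finally, $R_1(A)\leq\sqrt{12\alpha r}\,N$ by \eqref{eq:width}. Thus \eqref{eq:drift} verifies Lemma~\ref{lem:count} with $\kappa=\beta/(8\sqrt r)$.
\end{proof}

\section{Round Data and Lower Bounds}
\label{sec:lower}
A ball observed through many evenly spread coordinates attains the exponent $3/2$. We construct such coordinates and show that the cell of a central point shrinks slowly at every scale. One further coordinate then produces the extra logarithm for $p>1$. Throughout this section $1\leq p<\infty$ is fixed, $B$ is the Euclidean unit ball of $\R^r$, and $\theta$ is uniform on its sphere.

\subsection{Evenly Spread Coordinates and a Slow Path}
Put $\varsigma=(\E|\ip\theta{e_1}|^p)^{1/p}\leq C_p/\sqrt r$.

\begin{lemma}[Round coordinates]
\label{lem:round}
There are unit vectors $\theta_1,\ldots,\theta_d$ such that the coordinates $u_j=d^{-1/p}\theta_j$ satisfy $0.99\varsigma|z|\leq\|z\|_p\leq1.01\varsigma|z|$ for all $z$. Moreover, for every finite $A\subset B$ and distinct $a,b\in A$,
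\begin{equation}
 0.99\,\E w_A(\theta)\leq R_p(A)\leq2,\qquad
 q_A(a,b)\geq\frac{c_p|a-b|}{\sqrt r\,R_p(A)}.
 \label{eq:round}
\end{equation}
The Euclidean distance from $a$ to the hyperplane that cuts $A$ has density at most $2/R_p(A)$.
\end{lemma}
\begin{proof}
Let $A$ have Euclidean diameter one, let $|z|=1$, and let $\bar w$ be a median of $w_A(\theta)$. For a small absolute $c$ we have $\Prob(|\ip\theta z|\geq c/\sqrt r)\geq3/4$. Applying this to a diameter of $A$ gives $\bar w\geq c/\sqrt r$. The width is $1$-Lipschitz in $\theta$, so L\'evy's inequality gives $\Prob(|w_A(\theta)-\bar w|>t)\leq Ce^{-crt^2}$ \citep{artstein2015}. Hence $(\E w_A(\theta)^p)^{1/p}\leq C_p\bar w$.

With probability at least $1/4$, both $w_A(\theta)\geq\bar w$ and $|\ip\theta z|\geq c/\sqrt r$. Reading $w^0$ as one, we obtain
\[
 \E\bigl[w_A(\theta)^{p-1}|\ip\theta z|\bigr]\geq
 \frac{c_p}{\sqrt r}\bigl(\E w_A(\theta)^p\bigr)^{(p-1)/p}.
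\]
As $A$ and $z$ vary, the functions $w_A^p$ and $w_A^{p-1}|\ip\cdot z|$ form a bounded equicontinuous family whose means are bounded away from zero. A long enough initial segment $\theta_1,\ldots,\theta_d$ of an equidistributed sequence therefore reproduces all these means within one percent. By homogeneity it does so for all $A$ and $z$. This proves \eqref{eq:round}, whose upper bound follows from $w_A(\theta_j)\leq2$. The case $A=\{0,z\}$ gives the comparison of norms.

The density in the last claim is at most $2\sum_{j:w_j>0}\pi_jd^{-1/p}/w_j$. Apply \eqref{eq:holder}.
\end{proof}

Use these coordinates on the sample $S_\zeta=B\cap\zeta\mathbb Z^r$. We bound the volume of a cell from below by the Gaussian method of \citet{gluskin1989}. Its main input is the inequality of \citet{sidak1967}: an intersection of origin-symmetric slabs has centered Gaussian measure at least the product of their measures. This holds for any slabs, so the adaptive choice of directions causes no difficulty.

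\begin{lemma}[A slow path]
\label{lem:slow}
There are absolute constants $c_1,c_2,r_0>0$ with the following property. Let $r\geq r_0$, let $m\geq1$ be an integer, and let $\zeta$ be sufficiently small in terms of $r$ and $m$. Fix $a\in S_\zeta$ with $|a|\leq0.1$, and let $A_i$ be its cell at depth $i$. Put $n=\lceil c_2mr^{3/2}\rceil$. With probability at least $0.98$, the cell $A_n$ exists and
\[
 \Delta_p(A_n)>2^{-m}\Delta_p(S_\zeta),\qquad R_p(A_n)\geq c_12^{-m}.
\]
\end{lemma}
\begin{proof}
For $0\leq k\leq m$ put $b_k=2^{1-k}$, $\lambda_k=0.8b_k/\sqrt r$, and $\mathsf G_k=\mathcal N(0,\lambda_k^2I)$. There is an absolute $c_0>0$ such that, for large $r$, the shell $0.7b_k\leq|z|\leq0.9b_k$ has $\mathsf G_k$-measure at least $1-\frac12e^{-c_0r}$. Let $\psi(t)=-\log\Prob(|\mathcal N(0,1)|<t)$, whose integral $C_0$ over $(0,\infty)$ is finite. Define
\[
 t_k=\frac{c_0r}{200C_0\lambda_k},\qquad
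 n_k=\max\Bigl\{l:\sum_{i<l}\frac1{R_p(A_i)}\leq t_k\Bigr\},
\]
where a leaf contributes $+\infty$. Whether $i<n_k$ is determined before $A_i$ is cut.

Let that cut have unit normal $\vartheta_i$ and distance $s_i$ from $a$. Put
\[
 K_k=\{z:|\ip{\vartheta_i}z|<s_i\text{ for all }i<n_k\}.
\]
Every sample point in $a+K_k$ belongs to $A_{n_k}$. \v{S}id\'ak's inequality and the density bound of Lemma~\ref{lem:round} give
\[
 \E[-\log\mathsf G_k(K_k)]\leq\E\sum_{i<n_k}\psi(s_i/\lambda_k)
 \leq\E\sum_{i<n_k}\frac{2C_0\lambda_k}{R_p(A_i)}\leq\frac{c_0r}{100}.
\]
Call $k\in\{1,\ldots,m\}$ good if $\mathsf G_k(K_k)\geq e^{-c_0r}$. By Markov's inequality each $k$ is good with probability at least $0.99$. With probability at least $0.98$, at least half of the indices are good.

For a good $k$, consider the symmetric convex set $K=K_k\cap0.9b_kB$. Its intersection with the shell has measure at least $\frac12e^{-c_0r}$. Thus it has Euclidean diameter at least $1.4b_k$, and its volume is at least $\frac12e^{-c_0r}(2\pi\lambda_k^2)^{r/2}\geq\operatorname{vol}(cb_kB)$. Urysohn's inequality says that balls minimize mean width among convex bodies of given volume \citep{artstein2015}. So $K$ has mean width at least $2cb_k$.

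The volume bound also forces $K\subseteq B$ to contain a centered ball whose radius depends only on $r$ and $m$. For small $\zeta$, each point of $a+0.9K$ is therefore within $\zeta\sqrt r$ of a lattice point in $a+K\subseteq B$. It follows that $A_{n_k}$ has Euclidean diameter at least $1.2b_k$ and mean width at least $cb_k$. Since $\Delta_p(S_\zeta)\leq2.02\varsigma$, Lemma~\ref{lem:round} gives
\begin{equation}
 \Delta_p(A_{n_k})>2^{-k}\Delta_p(S_\zeta),\qquad R_p(A_{n_k})\geq c_12^{-k}.
 \label{eq:good}
\end{equation}
The ranges do not increase along the path. By the definitions of $n_k$ and $n_{k-1}$,
\[
 \frac{t_k}2=t_k-t_{k-1}<\sum_{i=n_{k-1}}^{n_k}\frac1{R_p(A_i)}
 \leq(n_k-n_{k-1}+1)\frac{2^k}{c_1}.
\]
As $t_k$ is a constant multiple of $2^kr^{3/2}$, this gives $n_k-n_{k-1}\geq2c_2r^{3/2}$ for large $r$. When half the indices are good, the largest good $k$ has $n_k\geq n$. Then $A_n\supseteq A_{n_k}$, and \eqref{eq:good} completes the proof.
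\end{proof}

\subsection{Sharpness of Depth and Stretch}

\begin{theorem}[Lower bounds]
\label{thm:lower}
Fix $1\leq p<\infty$, and let $r$ be sufficiently large in terms of $p$.
\begin{enumerate}
\item[(i)] For every $0<\eps\leq1/2$ there is a finite sample of affine dimension $r$ for which, with probability at least $0.9$, some cell of depth at least $c_pr^{3/2}\log(1/\eps)$ has data diameter greater than $\eps\Delta$.
\item[(ii)] If $p>1$, the same holds at depth $c_pr^{3/2}\log(r/\eps)$.
\item[(iii)] For every $\Lambda\geq r^2$ there is a finite sample of affine dimension $r$ with a pair $a,b$ at distance $\delta$ such that $\Lambda\leq\Delta/\delta\leq2\Lambda$ and
\[
 \E d_{T,p}(a,b)\geq c_p\,\delta\,r^{3/2}\log\Lambda.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Lemma~\ref{lem:slow} with $a=0$ and $m=\lfloor\log_2(1/\eps)\rfloor$.

(ii) Since $\log(r/\eps)\leq2\max\{\log r,\log(1/\eps)\}$, part (i) reduces the task to keeping a diameter above $\Delta/2$ for $c_pr^{3/2}\log r$ levels. It suffices to do this in affine dimension $r+1$ for all large $r$. Put $\ell=\Delta_p(S_\zeta)\leq C_p/\sqrt r$, and append one coordinate to form $S=S_\zeta\times\{0,\ell\}$. Then $\Delta=2^{1/p}\ell<2\ell$. A cell has diameter greater than $\Delta/2$ as long as no ancestor has cut the new coordinate.

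Draw a $p$-cut tree on $S_\zeta$, and mark its cells independently with probabilities
\[
 \chi_A=\frac{\ell^p}{\ell^p+R_p(A)^p}.
\]
Treat a mark as a cut on the new coordinate. Down to the first mark on each path, this reproduces the tree on $S$. We show that a long unmarked path exists by the weighted second moment method for percolation on trees \citep{lyons1992}.

Take $m=\lfloor\frac{p-1}{4p}\log_2r\rfloor$ and $n=\lceil c_2mr^{3/2}\rceil$. Call a cell wide if $R_p(A)\geq c_12^{-m}$. Ancestors of wide cells are wide, and a wide cell has
\[
 (1-\chi_A)^{-1}=1+(\ell/R_p(A))^p\leq1+\lambda,\qquad
 \lambda=C_pr^{-1/2-(p-1)/4}.
\]
Let $U$ be a maximal $0.04$-separated subset of $S_\zeta\cap0.1B$. For small $\zeta$, balls of radius $0.05$ about its points cover $0.1B$, so $|U|\geq2^r$. With $A_i(a)$ the cell of $a$ at depth $i$, put
\[
 Z=\frac1{|U|}\sum_{a\in U}\one\{A_n(a)\text{ exists and is wide}\}
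 \prod_{i<n}\frac{\one\{A_i(a)\text{ is unmarked}\}}{1-\chi_{A_i(a)}}.
\]
Lemma~\ref{lem:slow} gives $\E Z\geq0.98$. Now average a product of two summands over the marks. A cell on only one path contributes one, and a common cell contributes $(1-\chi_A)^{-1}$. Hence
\[
 \E Z^2\leq2^{-r}(1+\lambda)^n+\max_{a\neq b\in U}\E(1+\lambda)^{\tau_{ab}}.
\]
The first term tends to zero because $\lambda n=O_p(r^{1-(p-1)/4}\log r)=o(r)$. By \eqref{eq:round}, each common cell separates distinct $a,b\in U$ with probability at least $q=c_p/\sqrt r$. So $\tau_{ab}$ is dominated by a geometric variable of parameter $q$. As $\lambda/q\to0$,
\[
 \E(1+\lambda)^{\tau_{ab}}\leq\frac{q(1+\lambda)}{1-(1-q)(1+\lambda)}=1+o(1).
\]
Thus $\Prob(Z>0)\geq(\E Z)^2/\E Z^2\geq0.9$ for large $r$. On this event some cell at depth $n$ retains both values of the new coordinate.

(iii) Use $S_\zeta$ with $a=0$ and $m=\lfloor\frac14\log_2\Lambda\rfloor$, and let $n$ be as in Lemma~\ref{lem:slow}. For small $\zeta$ there is a sample point $b$ with $\Lambda\leq\Delta/\delta\leq2\Lambda$. By \eqref{eq:holder}, a cell with $R_p\geq c_12^{-m}$ separates the pair with probability at most $\delta2^m/c_1$. The probability that such a cell separates it in the first $n$ levels is at most
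\[
 n\delta2^m/c_1\leq C_p\,m2^mr/\Lambda\leq C_p\Lambda^{-1/4}\log\Lambda,
\]
which is less than $0.48$ for large $r$. Lemma~\ref{lem:slow} then gives $\Prob(\tau_{ab}>n)\geq1/2$. By Lemma~\ref{lem:round}, every common cell has $R_p(A)q_A(a,b)\geq c_p\delta$. The identity in \eqref{eq:identity} yields $\E d_{T,p}(a,b)\geq c_p\delta n/2$.
\end{proof}

\paragraph{The role of $p=1$.}
\citet{guha2026a} distinguishes length allocation as the member of the family that deletion preserves. Theorems~\ref{thm:one} and~\ref{thm:lower} distinguish it geometrically as well. A higher power lets a large collection of wide coordinates postpone, in some branch, the cut that is needed to reduce the diameter.

\paragraph{Scope of the bounds.}
The lower bounds use an ambient dimension much larger than $r$. They do not cover $p=\infty$, the dependence on $\eta$, or stretch at ratios $\Delta/\delta<r^2$. The absolute constants in the upper bounds are very large and have not been optimized, so the explicit form of \eqref{eq:old} remains useful in small dimensions.

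\subsubsection*{AI Use Statement}
The results and text of this paper were produced by an AI system.

\end{document}
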